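\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tA}{\widetilde{\bA}}
\newcommand{\tX}{\widetilde{\bX}}
\newcommand{\tY}{\widetilde{\bY}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
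\newcommand{\bepsilon}{\boldsymbol{\epsilon}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\trans}{^{\rm T}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Second-Moment Proof of the Error Bounds for\\ Matrix Completion with Survey Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large surveys have missing answers to nearly every question. Mao, Wang and Yang (2019) impute them by weighted matrix completion, and their main theorem bounds the errors of the estimated regression coefficients and low-rank component. We give a short, self-contained proof of these bounds. Its only probabilistic tool is Markov's inequality for second moments, and it uses neither matrix concentration nor an oracle inequality. The theorem cannot be proved exactly as printed, for two reasons that we establish by examples. Its nuclear-norm penalty has the wrong order, which makes the second bound false, and its conditions omit the intercept of the response model, so that the estimator need not exist. After these two repairs, we obtain the stated rates over the whole stated range of dimensions and response probabilities. The proof needs only four moments of the errors, allows informative sampling, and can remove the logarithm from the rates. We also show that our range of nuclear-norm penalties is sharp in order.
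\end{abstract}

\section{Introduction}

The answers to a survey form a matrix with one row for each subject and one column for each question. Item nonresponse leaves holes throughout this matrix. Since subjects fall into groups and questions into blocks, it is natural to fill the holes using a low-rank model. However, the rows are sampled with unequal probabilities, and the entries are observed with probabilities that must be estimated from the same data.

\citet{MWY19}, hereafter MWY, address both difficulties within the column-space-decomposition model of \citet{MCW19}. They weight each observed answer by its design weight and by the inverse of a fitted logistic response probability. They then estimate the covariate effect by ridge regression and the low-rank component by soft-thresholding singular values. Their Theorem~1 bounds the errors of these two estimators, and their other two theorems concern the imputed matrix and the estimated population means.

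The standard route to such bounds has two parts \citep{KLT11}. An oracle inequality is derived from the subdifferential of the nuclear norm, and the stochastic term in it is bounded by noncommutative Bernstein inequalities. Estimated weights require further work, because they make the entries of the weighted matrix dependent. Different estimators that use covariates or estimated response probabilities are studied by \citet{MWWY24}, \citet{ACY26} and \citet{CNXZ26}.

In contrast to the standard route, we start from the shape of the matrix. The hypotheses of MWY force the number of questions $L$ to be at most $n^{1/3}\log^{2/3}(n)$, where $n$ is the sample size. This leads to a proof with the following features. First, the $L\times L$ Gram matrix of the noise is a Horvitz--Thompson estimator of a diagonal matrix, and its variance is small enough to give the right order of the spectral norm. Second, all that we need from the $L$ logistic regressions is that their squared errors add up to at most one. The effect of the estimated weights is then bounded deterministically, so the dependence among the entries plays no role. Third, the error of the thresholded matrix is bounded by counting its rank.

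The argument also shows that the printed theorem needs correction. Its threshold can lie far below the noise level, and then its bound for the low-rank component is false. We prove that bound for a range of thresholds which cannot be enlarged in order, and we prove the bound for the coefficients with the printed tuning. Both results use a nondegeneracy condition on the intercept of the response model, which MWY do not state.

Section~\ref{sec:setup} describes the model and the estimators and credits the tools we use. Section~\ref{sec:asymptotic} states the conditions and results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the Supplementary Materials that follow, where Section~\ref{sec:proof1} contains the entire proof of the main theorem.

\section{Basic Setup\label{sec:setup}}

\subsection{Notation, Assumption and Model}

We write $\norm{\bM}$, $\norm{\bM}_F$, $\norm{\bM}_\ast$ and $\norm{\bM}_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms, $|\bu|$ for Euclidean length, and $\succeq$ for the positive semidefinite order.

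The finite population $U_N=(\bX_N,\bY_N)$ consists of an $N\times d$ covariate matrix with rows $\bx_i\trans$, where $d$ is fixed, and an $N\times L$ matrix of answers $y_{ij}$. The model is
\[
\bY_N=\bA_N+\bepsilon_N,\qquad \bA_N=\bX_N\bbeta^\ast+\bB_N^\ast,\qquad \bX_N\trans\bB_N^\ast=\mathbf 0,
\]
where $\bX_N$ and $\bA_N=(a_{ij})$ are nonrandom and $\bepsilon_N=(\epsilon_{ij})$ is noise. Put $r_{\bB}=\max\{1,\rank(\bB_N^\ast)\}$. The entry $r_{ij}$ of $\bR_N$ indicates whether subject $i$ answers question $j$, and $p_{ij}=\Pr(r_{ij}=1)$ satisfies
\begin{equation}\label{eq:logit}
\logit(p_{ij})=(1,\bx_i\trans)\bgamma_{j}.
\end{equation}

The sample $s=\{i:I_i=1\}$ is drawn by Poisson sampling. That is, given $(U_N,\bR_N)$, the indicators $I_i$ are independent Bernoulli variables whose means $\pi_i$ are functions of $U_N$. The $\pi_i$ may depend on $\bY_N$, so the design may be informative. A subscript $n$ in place of $N$ restricts a matrix to its sampled rows, and $\bD_n=\mathrm{diag}(\pi_i:i\in s)$. We take $n$ to be the nonrandom nominal sample size. The realized size $|s|$ is within constant factors of $n$ on the event used below, so either may be used in the error bounds.

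\subsection{Estimation of \texorpdfstring{$\bbeta^{\ast\prime}$ and $\bB_n^{\ast\prime}$}{the Parameters}}

Let $\wh p_{ij}$ be the probabilities obtained by fitting \eqref{eq:logit} to the sample by maximum likelihood, one question at a time. Define
\[
\tX=\bD_n^{-1/2}\bX_n,\qquad \tA=\bD_n^{-1/2}\bA_n,\qquad
\tY=\left(\frac{r_{ij}y_{ij}}{\pi_i^{1/2}\,\wh p_{ij}}\right)_{i\in s,\ j\le L}.
\]
Let $\bG=\tX\trans\tX$, and let $\bQ$ be the projection onto the orthogonal complement of the column space of $\tX$. The parameters that MWY identify from the sample are
\[
\bbeta^{\ast\prime}=\bG^{-1}\tX\trans\tA,\qquad
\bB_n^{\ast\prime}=\bQ\tA=\bQ\bD_n^{-1/2}\bB_n^\ast .
\]
In particular, $\rank(\bB_n^{\ast\prime})\le r_{\bB}$. Their estimator $(\wh\bbeta',\wh\bB_n')$ minimizes
\[
\frac{1}{NL}\norm{\tY-\tX\bbeta-\bB}_F^2+\tau_1\norm{\bbeta}_F^2
+\tau_2\left\{\alpha\norm{\bB}_\ast+(1-\alpha)\norm{\bB}_F^2\right\}
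\]
subject to $\tX\trans\bB=\mathbf 0$. We work with the weights of the three penalties,
\[
\mu=NL\tau_1,\qquad \lambda=\alpha NL\tau_2/2,\qquad \kappa=(1-\alpha)NL\tau_2,
\]
which can be chosen independently of one another.

Let $\mcT_\lambda$ replace each singular value $\sigma$ of a matrix by $\max(\sigma-\lambda,0)$. The matrix $\mcT_\lambda(\bM)$ is the unique minimizer of $\norm{\bM-\bB}_F^2+2\lambda\norm{\bB}_\ast$ \citep[Theorem~2.1]{CCS10}, and its columns lie in the column space of $\bM$. Splitting the loss by Pythagoras' theorem and completing the square therefore gives the formulas of MWY,
\begin{equation}\label{eq:closed}
\wh\bbeta'=(\bG+\mu\bI)^{-1}\tX\trans\tY,\qquad
\wh\bB_n'=(1+\kappa)^{-1}\mcT_\lambda(\bQ\tY).
\end{equation}
The imputed matrix is $\wh\bA_n=(\wh a_{ij})=\bX_n\wh\bbeta'+\bD_n^{1/2}\wh\bB_n'$. The mean $\theta_j=N^{-1}\sum_{i=1}^Ny_{ij}$ is estimated by
\[
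\wh\theta_{j,DR}=\frac1N\sum_{i\in s}\frac{1}{\pi_i}\left\{\frac{r_{ij}(y_{ij}-\wh a_{ij})}{\wh p_{ij}}+\wh a_{ij}\right\}.
\]

\subsection{Comparison with Existing Arguments}

The individual tools in our proof are classical. The variance calculation is that of \citet{HT52}, and bounding a spectral norm through second moments of the Gram matrix is a low-order case of the moment method for random matrices. We locate the maximum likelihood estimator by concavity, as in \citet{HP93}, using the stability of the logistic Hessian exploited by \citet{Bach10}. The fact that a threshold above the noise level cannot overestimate the rank is used for rank recovery by \citet{BSW11} and \citet{KLT11}. The resulting deterministic bound of order $r_{\bB}\lambda^2$ is also known, and Theorem~1 of the latter paper obtains it by convex analysis. Our contribution is to show that these tools suffice for the theorem of MWY, including its estimated weights, and to correct its statement.

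MWY defer their proof to a supplement that is not part of the arXiv text. We have not had access to that supplement or to the later journal article \citep{MWY23}. Our comparison of methods is therefore with the standard route described in the Introduction, and our statements about the printed theorem refer to the arXiv text only.

\section{Asymptotic Properties\label{sec:asymptotic}}

We first bound the errors of $\wh\bbeta'$ and $\wh\bB_n'$, then pass to $\wh\bA_n$ and $\wh\theta_{j,DR}$, and finally examine the choice of $\lambda$. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $n$, $L$ or $p_{\min}$ and may change from line to line. We use the following conditions.
\begin{enumerate}
\item[C1] The $\epsilon_{ij}$ are independent, with $E(\epsilon_{ij})=0$ and $E(\epsilon_{ij}^4)\le C$.
\item[C2] For every $i$, $cn/N\le\pi_i\le Cn/N$.
\item[C3] $\norm{\bX_N}_\infty\le C$ and $\bX_N\trans\bX_N\succeq cN\bI$.
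\item[C4] $\norm{\bA_N}_\infty\le C$.
\item[C5] The $r_{ij}$ follow \eqref{eq:logit} and are independent of one another and of $\bepsilon_N$.
\item[C6] For all $i$ and $j$, $p_{\min}\le p_{ij}\le1-cp_{\min}$, where $p_{\min}>0$ may tend to zero.
\item[C7] Some matrix $\bZ_N$ with the same column space as $(\mathbf 1,\bX_N)$ satisfies $\norm{\bZ_N}_\infty\le C$ and $\bZ_N\trans\bZ_N\succeq cN\bI$.
\end{enumerate}

Conditions C1--C6 follow from the assumptions of MWY. Condition~C1 weakens their Bernstein moment condition. Condition~C3 holds for large $N$ by C2 and their assumption that $\sum_i\pi_i\bx_i\bx_i\trans/\sum_i\pi_i$ has a nonsingular limit. The upper bound in C6 weakens the requirement in their Section~2.1 that the $p_{ij}$ stay away from one.

Condition~C7 is C3 for the regressors of the response model. It is automatic when the columns of $\bX_N$ span the constant vector. MWY do not list it, but without some condition on the intercept their estimator need not exist. For example, take $d=1$, $x_1=0$, $x_i=1$ for $i>1$, and $\pi_i=p_{ij}=1/2$, as their conditions permit. With probability $1/2$, subject~1 is sampled. Every likelihood is then strictly monotone in the direction $(1,-1)$ and has no maximizer.

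\begin{theorem}\label{thm:main}
Assume Conditions C1--C7 and Poisson sampling. There are constants $K$ and $C$, and an event $\Omega$ that does not depend on the tuning parameters, such that
\[
\Pr(\Omega)\ge1-\frac{CL^2}{np_{\min}^2}
\]
and the following statements hold on $\Omega$. The estimators exist, and
\begin{equation}\label{eq:beta}
\norm{\wh\bbeta'-\bbeta^{\ast\prime}}_F^2\le C\left(p_{\min}^{-1}+LN^{-2}\mu^2\right).
\end{equation}
If $\lambda\ge K(N/p_{\min})^{1/2}$, then also
\begin{equation}\label{eq:B}
\norm{\wh\bB_n'-\bB_n^{\ast\prime}}_F^2\le16r_{\bB}\lambda^2+CNL\kappa^2 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof1}. To put it in the form used by MWY, write
\[
\rho^2=L^{-1}\log(n)\,p_{\min}^{-1}.
\]
Their theorem requires a number $t$ with
\begin{equation}\label{eq:t}
d+3<t<n^{1/2}L^{-3/2}\log(n)\,p_{\min}^2,
\end{equation}
and for a fixed $\delta_\sigma>0$ it allows the failure probability
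\[
\eta_{n,L}(\delta_\sigma,t)=4/(n+L)+4C_dt\exp(-t/2)+4/L+C\log^{-\delta_\sigma}(n),
\]
where $C_d$ is a positive constant. By \eqref{eq:t}, we have $L^3p_{\min}^{-4}\le n\log^2(n)$, so
\[
\frac{L^2}{np_{\min}^2}\le\frac{(L^3p_{\min}^{-4})^{2/3}}{n}\le n^{-1/3}\log^{4/3}(n)=o\{\log^{-\delta_\sigma}(n)\}.
\]
Substitution in Theorem~\ref{thm:main} now gives the corrected form of their Theorem~1.

\begin{corollary}\label{cor:MWY}
Assume Conditions C1--C7, Poisson sampling and \eqref{eq:t}, and let
\begin{equation}\label{eq:tuning}
\mu=O(N\rho),\qquad \kappa=O(\rho),\qquad
K(N/p_{\min})^{1/2}\le\lambda=O\{(NL)^{1/2}\rho\}.
\end{equation}
For all large $n$, with probability at least $1-Cn^{-1/3}\log^{4/3}(n)\ge1-\eta_{n,L}(\delta_\sigma,t)$,
\begin{align*}
\frac1L\norm{\wh\bbeta'-\bbeta^{\ast\prime}}_F^2&\le C_1L^{-1}\log(n)\,p_{\min}^{-1},\\
\frac1{nL}\norm{\wh\bB_n'-\bB_n^{\ast\prime}}_F^2&\le C_2r_{\bB}Nn^{-1}L^{-1}\log(n)\,p_{\min}^{-1},
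\end{align*}
where $C_1$ and $C_2$ are constants. The first bound needs no condition on $\lambda$ or $\kappa$.
\end{corollary}

The second bound is that of MWY, with the rank understood to be at least one. Their first bound has an additional factor $r_{\bB}$ on the right and an undefined divisor $m$ on the left, and ours implies it for every $m\ge1$. Their assumption $p_{\min}^{-1}=O\{L/\log(n+L)\}$ is not needed. If \eqref{eq:tuning} holds with $(Lp_{\min})^{-1/2}$ in place of $\rho$, the same substitution removes $\log(n)$ from both bounds.

In our notation, the tuning parameters printed by MWY are
\begin{equation}\label{eq:printed}
\mu\asymp\frac{N^{1/2}}{Lp_{\min}^{1/2}},\qquad
\lambda\asymp\lambda_0=\frac{n^{1/4}L^{3/4}\log^{1/2}(L)\log^{\delta_\sigma/3}(n)}{p_{\min}^{3/2}},\qquad
\kappa\asymp\frac{\lambda_0}{nL}.
\end{equation}
These give $\mu/(N\rho)=O(N^{-1/2})$ and, by \eqref{eq:t}, $\kappa/\rho=O\{n^{-1/2}\log^{\delta_\sigma/3}(n)\}$. Thus the printed $\mu$ and $\kappa$ satisfy \eqref{eq:tuning}, and only $\lambda$ may have to change. The choice $\lambda\asymp(NL)^{1/2}\rho$, that is,
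\[
\alpha\tau_2\asymp N^{-1/2}L^{-1}\log^{1/2}(n)\,p_{\min}^{-1/2},
\]
satisfies \eqref{eq:tuning} for large $n$ and does not require knowledge of $K$. The conclusions of Theorems~2 and~3 of MWY follow under the same correction.

\begin{theorem}\label{thm:A}
Under the conditions of Corollary~\ref{cor:MWY}, and with the same probability,
\[
\frac1{nL}\norm{\wh\bA_n-\bA_n}_F^2\le Cr_{\bB}L^{-1}\log(n)\,p_{\min}^{-1}.
\]
If also $p_{\min}\asymp1$, then $L^{-1}\sum_{j=1}^L(\wh\theta_{j,DR}-\theta_j)^2=O_p\{r_{\bB}L^{-1}\log(n)\}$.
\end{theorem}

Theorem~\ref{thm:A} is proved in Section~\ref{sec:proof2}. Its first bound tends to zero only if $\rho\to0$. The next result shows that, in this regime, neither end of the range of $\lambda$ in \eqref{eq:tuning} can be improved in order.

\begin{theorem}\label{thm:sharp}
Let $N\ge n$ be even and $p_{\min}\le1/2$, and suppose that \eqref{eq:t} holds and $\rho\to0$ as $n\to\infty$. Take $d=1$, $x_i=(-1)^i$, $\bbeta^\ast=\mathbf 0$, $\bB_N^\ast=\mathbf 1\mathbf 1\trans$, standard normal errors, $\pi_i=n/N$ and $p_{ij}=p_{\min}$, with independence as in C1 and C5. Suppose that $\kappa\to0$ and that
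\[
\text{either}\quad\frac{\lambda}{(N/p_{\min})^{1/2}}\to0\qquad\text{or}\qquad\frac{\lambda}{(NL)^{1/2}\rho}\to\infty.
\]
Then, for every constant $C_2$, the second bound in Corollary~\ref{cor:MWY} fails with probability tending to one.
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:proof3}. To obtain a counterexample to the printed theorem, take $N=2n$, $p_{\min}=1/2$, $L=\lceil n^{1/4}\rceil$ and $t=\log(n)$. All the hypotheses of MWY hold, as does C7, and $\eta_{n,L}(\delta_\sigma,t)\to0$. However, \eqref{eq:printed} gives $\kappa\to0$ and $\lambda\asymp n^{7/16}\log^{1/2+\delta_\sigma/3}(n)=o(N^{1/2})$. Hence their second bound is false with the printed $\tau_2$.

\section{Concluding Remarks\label{sec:conclusion}}

We have derived the error bounds of MWY from second moments, concavity and a rank count, after correcting the threshold and adding a condition on the intercept. Two limits of the argument should be noted. First, Theorem~\ref{thm:main} is informative when $L^2$ is small compared with $np_{\min}^2$. This covers the whole range \eqref{eq:t}, but it does not cover matrices with $L$ comparable to $n$. Second, although some condition on the intercept is necessary, we do not claim that C7 is the weakest one.

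\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Throughout, $p=p_{\min}$ and $w_i=I_i/\pi_i$. Sums over $i$ run over the population unless they are restricted to $s$.

\subsection{Proof of Theorem~\ref{thm:main}\label{sec:proof1}}

Let $\bz_i\trans$ be the rows of $\bZ_N$, rescaled by a common constant so that $|\bz_i|\le1$. Define the noise under the true response probabilities, and the logistic scores, by
\[
e_{ij}=\frac{r_{ij}y_{ij}}{p_{ij}}-a_{ij},\qquad
\bE=(\pi_i^{-1/2}e_{ij})_{i\in s,\ j\le L},\qquad
\bg_j=\sum_{i\in s}(r_{ij}-p_{ij})\bz_i .
\]

\paragraph{Step 1: Second moments.}
Let $\bxi_i$ be a square-integrable matrix determined by the $i$th rows of $\bepsilon_N$ and $\bR_N$, so that the $\bxi_i$ are independent. Given $(U_N,\bR_N)$, the variables $w_i$ and $w_iw_k$, $i\ne k$, have mean one, and $w_i^2$ has mean $1/\pi_i\le CN/n$. Hence the matrices $w_i\bxi_i$ are uncorrelated with means $E(\bxi_i)$, and
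\begin{equation}\label{eq:HT}
E\Big\Vert\sum_iw_i\bxi_i-\sum_iE(\bxi_i)\Big\Vert_F^2\le\frac{CN}{n}\sum_iE\norm{\bxi_i}_F^2 .
\end{equation}

First take $\bxi_i=1$, $\bx_i\bx_i\trans$ and $\bz_i\bz_i\trans$ in turn. The right side of \eqref{eq:HT} is at most $CN^2/n$. By Markov's inequality, C3 and C7, with probability at least $1-C/n$,
\begin{equation}\label{eq:design}
\frac N2\le\sum_iw_i\le2N,\qquad
\bG=\sum_iw_i\bx_i\bx_i\trans\succeq cN\bI,\qquad
\sum_iw_i\bz_i\bz_i\trans\succeq cN\bI .
\end{equation}
On this event, C2 gives $|s|\asymp n$, and C4 shows that each column of $\tA$ has squared length at most $CN$. Since $p_{ij}(1-p_{ij})\ge cp$ by C6, we also have, for every $j$,
\begin{equation}\label{eq:info}
\sum_{i\in s}p_{ij}(1-p_{ij})\bz_i\bz_i\trans\succeq3h\bI,\qquad h=c_0np,
\end{equation}
where $c_0>0$ is a constant.

Next take $\bxi_i=\be_i\be_i\trans$, where $\be_i=(e_{i1},\ldots,e_{iL})\trans$, so that $\sum_iw_i\bxi_i=\bE\trans\bE$. By C1 and C4--C6, the $e_{ij}$ are independent and centered, with $E(e_{ij}^2)\le C/p$ and $E(e_{ij}^4)\le C/p^3$. Thus $\bSigma=\sum_iE(\bxi_i)$ is diagonal with $\norm{\bSigma}\le CN/p$, and $E\norm{\bxi_i}_F^2=E|\be_i|^4\le CL^2/p^3$. By \eqref{eq:HT} and Markov's inequality, with probability at least $1-CL^2/(np)$,
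\begin{equation}\label{eq:noise}
\norm{\bE\trans\bE-\bSigma}_F\le N/p,\qquad\text{and hence}\qquad\norm{\bE}^2\le CN/p .
\end{equation}

Finally, $\bR_N$ is independent of $s$, by C5 and because the design depends only on $U_N$. Therefore $E|\bg_j|^2\le E|s|\le Cn$. By Markov's inequality, with probability at least $1-CL/(np^2)$,
\begin{equation}\label{eq:score}
\sum_{j=1}^L|\bg_j|^2<h^2/4 .
\end{equation}
Let $\Omega$ be the event on which \eqref{eq:design}, \eqref{eq:noise} and \eqref{eq:score} hold. It has the required probability. The rest of the proof is deterministic and takes place on $\Omega$.

\paragraph{Step 2: The estimated weights.}
By C7, we may parametrize the $j$th logistic model by the log-odds $\logit(p_{ij})+\bz_i\trans\bu$. Its log-likelihood $\ell_j(\bu)$ has gradient $\bg_j$ at zero and Hessian
\[
-\sum_{i\in s}v\{\logit(p_{ij})+\bz_i\trans\bu\}\,\bz_i\bz_i\trans,\qquad v(x)=\frac{\exp(x)}{\{1+\exp(x)\}^2}.
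\]
It is strictly concave by \eqref{eq:info}. Since $|(\log v)'|\le1$, a shift of at most one in $x$ changes $v(x)$ by a factor of less than three. So \eqref{eq:info} and Taylor's theorem give
\[
\ell_j(\bu)-\ell_j(\mathbf 0)\le|\bg_j|\,|\bu|-h|\bu|^2/2\qquad(|\bu|\le1).
\]
By \eqref{eq:score}, the right side is negative on the unit sphere. By concavity, $\ell_j$ has a unique maximizer $\wh\bu_j$, and it lies in the unit ball. The left side is nonnegative at $\wh\bu_j$, so $|\wh\bu_j|\le2|\bg_j|/h$. Consequently,
\begin{equation}\label{eq:weights}
\sum_{j=1}^L|\wh\bu_j|^2\le1,\qquad
\left|\frac{p_{ij}}{\wh p_{ij}}-1\right|=(1-p_{ij})\left|\exp(-\bz_i\trans\wh\bu_j)-1\right|\le2|\wh\bu_j| .
\end{equation}

Put $\bF=\tY-\tA-\bE$. Its $(i,j)$th entry is that of $\tA+\bE$ multiplied by $p_{ij}/\wh p_{ij}-1$. Each column of $\tA+\bE$ has squared length at most $CN/p$ by Step~1, so \eqref{eq:weights} gives $\norm{\bF}_F^2\le CN/p$. Hence there is a constant $K$ such that
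\begin{equation}\label{eq:key}
\norm{\tY-\tA}\le\norm{\bE}+\norm{\bF}_F\le K(N/p)^{1/2}.
\end{equation}

\paragraph{Step 3: The two estimators.}
By \eqref{eq:closed} and $\tX\trans\tA=\bG\bbeta^{\ast\prime}$,
\[
\wh\bbeta'-\bbeta^{\ast\prime}=(\bG+\mu\bI)^{-1}\tX\trans(\tY-\tA)-\mu(\bG+\mu\bI)^{-1}\bbeta^{\ast\prime}.
\]
By \eqref{eq:design}, $\norm{(\bG+\mu\bI)^{-1}\tX\trans}\le CN^{-1/2}$ for every $\mu\ge0$. The first term has $d$ rows, so its squared Frobenius norm is at most $C/p$ by \eqref{eq:key}. The case $\mu=0$ and $\norm{\tA}_F^2\le CNL$ give $\norm{\bbeta^{\ast\prime}}_F^2\le CL$. The squared Frobenius norm of the second term is therefore at most $CL\mu^2/N^2$. This proves \eqref{eq:beta}.

Now let $\lambda\ge K(N/p)^{1/2}$. By \eqref{eq:key}, $\norm{\bQ\tY-\bB_n^{\ast\prime}}\le\lambda$. Thus $\bQ\tY$ has norm at most $\lambda$ on the kernel of $\bB_n^{\ast\prime}$, which has codimension at most $r_{\bB}$. It follows that at most $r_{\bB}$ singular values of $\bQ\tY$ exceed $\lambda$, so $\mcT_\lambda(\bQ\tY)$ has rank at most $r_{\bB}$. Also, $\mcT_\lambda$ moves a matrix by at most $\lambda$ in spectral norm. Hence $\mcT_\lambda(\bQ\tY)-\bB_n^{\ast\prime}$ has rank at most $2r_{\bB}$ and spectral norm at most $2\lambda$, and its squared Frobenius norm is at most $8r_{\bB}\lambda^2$. Since
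\begin{equation}\label{eq:Bidentity}
(1+\kappa)(\wh\bB_n'-\bB_n^{\ast\prime})=\{\mcT_\lambda(\bQ\tY)-\bB_n^{\ast\prime}\}-\kappa\bB_n^{\ast\prime}
\end{equation}
and $\norm{\bB_n^{\ast\prime}}_F^2\le\norm{\tA}_F^2\le CNL$, we obtain \eqref{eq:B}.\qed

\subsection{Proof of Theorem~\ref{thm:A}\label{sec:proof2}}

We have $\wh\bA_n-\bA_n=\bX_n(\wh\bbeta'-\bbeta^{\ast\prime})+\bD_n^{1/2}(\wh\bB_n'-\bB_n^{\ast\prime})$. On $\Omega$, $\norm{\bX_n}^2\le Cn$ and $\norm{\bD_n}\le Cn/N$, so the first claim follows from the bounds of Corollary~\ref{cor:MWY}, which hold on $\Omega$.

Let $p\asymp1$, and put $\bar a_j=N^{-1}\sum_ia_{ij}$ and $\check\theta_j=N^{-1}\sum_iw_i(a_{ij}+r_{ij}\epsilon_{ij}/p_{ij})$. By \eqref{eq:HT}, $E(\check\theta_j-\bar a_j)^2\le C/n$. By C1 and C2, $E(\theta_j-\bar a_j)^2\le C/N\le C/n$. Since $L=O(n)$ by \eqref{eq:t}, it follows that $\sum_j(\check\theta_j-\theta_j)^2=O_p(1)$. Next,
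\[
\wh\theta_{j,DR}-\check\theta_j=\frac1N\sum_{i\in s}w_i\left\{\frac{r_{ij}\epsilon_{ij}}{p_{ij}}\left(\frac{p_{ij}}{\wh p_{ij}}-1\right)+\left(1-\frac{r_{ij}}{\wh p_{ij}}\right)(\wh a_{ij}-a_{ij})\right\}.
\]
On $\Omega$, \eqref{eq:weights} gives $1/\wh p_{ij}\le C$. Moreover, $|r_{ij}\epsilon_{ij}/p_{ij}|\le|e_{ij}|+C$ and $\sum_iw_ie_{ij}^2\le\norm{\bE}^2\le CN$. The Cauchy--Schwarz inequality, with $\sum_iw_i\le2N$ and \eqref{eq:weights}, now gives
\[
\sum_{j=1}^L(\wh\theta_{j,DR}-\check\theta_j)^2\le C\sum_{j=1}^L|\wh\bu_j|^2+\frac Cn\norm{\wh\bA_n-\bA_n}_F^2\le Cr_{\bB}\log(n).
\]
Since $\Pr(\Omega)\to1$, the second claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}\label{sec:proof3}}

Conditions C1--C7 hold with $\bz_i=(1,x_i)\trans/\sqrt2$. We have $r_{\bB}=1$, $\Pr(\Omega)\to1$ and $L\to\infty$. It suffices to show that $\norm{\wh\bB_n'-\bB_n^{\ast\prime}}_F^2/(NL\rho^2)\to\infty$ uniformly on $\Omega$.

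Suppose first that $\lambda=o\{(N/p)^{1/2}\}$. Here $E(e_{ij}^2)=2/p-1\ge1/p$, so taking traces in \eqref{eq:noise} gives $\norm{\bE}_F^2\ge(L-L^{1/2})N/p$. The right side of \eqref{eq:Bidentity} equals
\[
\bE+\bF-(\bI-\bQ)(\tY-\tA)+\{\mcT_\lambda(\bQ\tY)-\bQ\tY\}-\kappa\bB_n^{\ast\prime}.
\]
The second and third terms have Frobenius norm $O\{(N/p)^{1/2}\}$, by Step~2 and because $\bI-\bQ$ has rank one. The last two have Frobenius norms at most $L^{1/2}\lambda$ and $C\kappa(NL)^{1/2}$. All four are $o\{(NL/p)^{1/2}\}$. Hence $\norm{\wh\bB_n'-\bB_n^{\ast\prime}}_F^2\ge\{1-o(1)\}NL/p$, which suffices because $\rho\to0$.

Suppose next that $\lambda/\{(NL)^{1/2}\rho\}\to\infty$. By \eqref{eq:key}, $\norm{\bQ\tY}\le\norm{\bB_n^{\ast\prime}}+\lambda/2$ for large $n$. Thus $\norm{\wh\bB_n'}\le\max(\norm{\bB_n^{\ast\prime}}-\lambda/2,0)$, and
\[
\norm{\wh\bB_n'-\bB_n^{\ast\prime}}_F\ge\min\left(\norm{\bB_n^{\ast\prime}},\lambda/2\right).
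\]
All $L$ columns of $\bB_n^{\ast\prime}$ equal $\bQ\bD_n^{-1/2}\mathbf 1$. By the last inequality in \eqref{eq:design},
\[
\norm{\bB_n^{\ast\prime}}^2=L\min_b\sum_iw_i(1-bx_i)^2\ge cNL .
\]
Both $\norm{\bB_n^{\ast\prime}}$ and $\lambda/2$ are therefore of larger order than $(NL)^{1/2}\rho$.\qed

\end{document}
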